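\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Att}{\mathtt{Att}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fI}{\widehat{I}}

\newtheorem{definition}{\textsc{Definition}}
\newtheorem{theorem}{\textsc{Theorem}}
\newtheorem{lemma}{\textsc{Lemma}}
\newtheorem{problem}{\textsc{Problem}}

\begin{document}

\title{Maximizing the Number of Strongly Influenced Individuals: Optimal Guarantees and a Phase Transition at One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the attitude model of Fu et al., the attitude of an individual is the number of times a cascade reaches that individual. They left open the problem of choosing $k$ seeds to maximize the number of individuals whose attitude is at least a threshold $\tau$. This objective is not submodular. We determine the best guarantee that an efficient algorithm can give for it. If $k$ seeds can bring a fraction $c$ of the network to a threshold $\tau\ge3$, we find $k$ seeds that do so for a fraction $(1-e^{-c})^\tau-\epsilon$, and achieving $(1-e^{-c})^\tau+\epsilon$ is NP-hard. For campaigns that reach only a small part of the network we prove a sharp transition. For every $\tau\ge2$, a constant approximation ratio is possible when the optimum is at least a fixed fraction $\rho>1/2$ of the maximum influence, and every constant ratio is NP-hard when $\rho\le1/2$. We also determine exactly what additional seeds can buy. These results follow from matching upper and lower bounds that hold for every bounded, non-decreasing function of attitude. Once $k$ exceeds a constant, our algorithm runs in expected time $O(k(n+m)\log n)$ on a network with $n$ nodes and $m$ edges.
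\end{abstract}

\section{Introduction}

The theory of influence maximization has a definitive answer to its basic question. Under the Independent Cascade model one can efficiently reach a $1-1/e-\epsilon$ fraction of the optimal audience, and beating $1-1/e$ is NP-hard~\cite{KKT,Feige}. However, a person who has heard a message once may not act on it. Repeated exposure strengthens attitudes~\cite{Zajonc}, and advertisers have long counted only the people who see a message several times~\cite{Krugman}.

Fu, Padmanabhan, Kumar, Basu, Dorius and Pavan~\cite{Fu} brought this distinction into the Independent Cascade model. They define the \emph{attitude} of a node as the number of times it receives the information, and show that the total attitude is submodular. They also argue that many campaigns need strongly influenced individuals more than a large total. As a proxy for this goal they study \emph{actionable attitude}, the total attitude minus the influence. Their guarantee for it has an additive loss of $(k-1)\Delta$, where $\Delta$ is an expected maximum degree. They close by proposing two other formulations: the number of nodes whose attitude passes a threshold, and the ratio of attitude to influence.

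The threshold formulation is the direct one. It contains Densest $k$-Subgraph already for threshold two, so one does not expect a constant worst-case ratio. A campaign still needs an answer to the following question: \emph{if some seed set convinces many people, how many can we convince efficiently?}

Our first contribution is an exact answer. Suppose that $k$ seeds can give attitude at least $\tau$ to a fraction $c$ of the nodes. For $\tau\ge3$, the best fraction that can be guaranteed in polynomial time is
\[
(1-e^{-c})^\tau ,
\]
up to an arbitrarily small error and unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For any $\tau$, and with $\beta k$ seeds allowed, the answer is the lower convex envelope of $(1-e^{-\beta c})^\tau$ (Theorem~\ref{thm:threshold}). The case $\tau=\beta=1$ is the classical bound $(1-1/e)c$. It follows that matching the optimum to within $\delta n$ nodes takes $\Theta(\delta^{-(1-1/\tau)})$ times the budget when $\tau\ge2$, compared with $\ln(1/\delta)$ times for ordinary influence (Theorem~\ref{thm:budget}).

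Our second contribution concerns campaigns that reach only a small part of the network, for which $c$ is close to zero. Here the natural yardstick is the maximum influence $I$ of $k$ seeds. Consider the networks on which the optimum is at least $\rho I$. For every $\tau\ge2$, a constant ratio is achievable if $\rho>1/2$. If $\rho\le1/2$, every constant ratio is NP-hard, even with any constant multiple of the budget (Theorem~\ref{thm:phase}). We also find the entire optimal guarantee in terms of the fractional relaxation of $I$, and we show that the ratio formulation is NP-hard to approximate within any constant (Theorem~\ref{thm:ratio}).

Both contributions come from a general result. Let a node with attitude $j$ act with probability $\varphi(j)$, where $\varphi$ is any non-decreasing function, for example an S-shaped one. We give an algorithm and a matching hardness theorem for every such $\varphi$ (Theorems~\ref{thm:hard} and~\ref{thm:alg}). For fixed accuracy and all but constantly small budgets, the algorithm needs $O(k(n+m)\log n)$ time, as reverse influence sampling does. The explicit formulas rest on a comparison inequality that identifies the worst way in which exposures can overlap (Theorem~\ref{thm:nested}).

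\section{Related Work}

Kempe, Kleinberg and Tardos~\cite{KKT} introduced the submodular approach to influence maximization, and Borgs et al.~\cite{Borgs} introduced reverse sampling. When fixed thresholds govern the propagation itself, the problem is highly inapproximable~\cite{KKT,ST}. In our setting, as in~\cite{Fu}, one exposure is enough for a node to pass the message on, and the threshold only decides whether the node acts.

Several other objectives reward repeated exposure. Shan et al.~\cite{Shan} put a threshold on the activation probability of a node and prove strong inapproximability. Becker et al.~\cite{Becker} count nodes reached by several campaigns or by none, and derive hardness from Densest $k$-Subhypergraph. Tu et al.~\cite{Tu} maximize co-exposure to two campaigns through a submodular lower bound. Shi et al.~\cite{Shi} give a bicriteria algorithm for partial set multi-cover. None of these determines the optimal guarantee as a function of the optimum.

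Tight bounds are known for \emph{concave} functions of the number of chosen sets that cover an element~\cite{Feige,BFGG,Dudycz,BFF}. The closest work to ours in method is that of Barman, Fawzi and Ferm\'e~\cite{BFF}, whose bounds are also expressed through Poisson variables. Both their algorithm and their reduction use concavity. In the non-concave case, Ghoshal and Lee~\cite{GL} show under the Small Set Expansion Hypothesis that, for Densest $k$-Subhypergraph of fixed arity $\tau$, value $\Omega(\mu/\log(1/\mu))$ is hard to distinguish from value $O(\mu^\tau)$. This gives a conditional lower bound with the exponent $\tau$, up to logarithmic factors. Our bound is exact and is an NP-hardness result.

We use several known ideas. Comparing a distribution with its independent version is the correlation gap~\cite{CCPV,ADSY}, and the Poisson clock argument for it is from~\cite{CCPV}. Raghavendra~\cite{Rag} established the paradigm of turning every gap instance of a relaxation into a hardness result. Our reduction follows the partition-system reductions of~\cite{Feige,BFF}. In place of concavity it hides each question among random ones, a device of Feige and Kilian~\cite{FK} that is related to fortification~\cite{Mosh}. Our algorithm combines the stopping rule of~\cite{Borgs} with color coding~\cite{AYZ} and multiplicative weights~\cite{AHK}.

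\section{Preliminaries}

A network is a directed graph $G=(V,E)$ with $n\ge2$ nodes, $m$ edges and a probability $p(e)$ on each edge. We write $g\sim G$ for the random subgraph that keeps each edge $e$ independently with probability $p(e)$. We write $[j]=\{1,\dots,j\}$ and $y^+=\max\{y,0\}$.

\begin{definition}[Attitude~\cite{Fu}]
The \emph{exposures} of a node $v$ in $g$ are $v$ itself and the edges of $g$ that enter $v$. A seed $s$ \emph{causes} the exposure $v$ if $s=v$, and causes the exposure $(u,v)$ if $u$ is reachable from $s$ in $g$. The attitude $\Att_{g,v}(S)$ is the number of exposures of $v$ caused by at least one seed in $S$.
\end{definition}

The influence $\sigma(S)$ is the expected number of nodes with positive attitude, and $\sigma_{\Att}(S)$ is the expected total attitude. Fix a budget $1\le k\le n$, and let $R_{g,v}$ be the set of nodes that can reach $v$ in $g$. The \emph{maximum influence} and its usual \emph{fractional relaxation} are
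\[
I=\max_{|S|\le k}\sigma(S),\qquad
\fI=\max_x\sum_{v}\E_g\min\{1,x(R_{g,v})\}.
\]
Here $x$ ranges over non-negative vectors on $V$ with sum $k$, and $x(R)=\sum_{s\in R}x(s)$. A set of $k$ independent draws from $x/k$ meets $R$ with probability at least $1-e^{-x(R)}$. Hence every such $x$ satisfies
\begin{equation}\label{eq:reach}
\sum_v\E_g\bigl[1-e^{-x(R_{g,v})}\bigr]\le I .
\end{equation}
In particular, $(1-1/e)\fI\le I\le\fI\le n$.

A Label Cover instance is a biregular bipartite graph with sides $\cL$ and $\cR$, alphabets $\Sigma$ and $\Omega$, and a map $\pi_e:\Sigma\to\Omega$ for each edge $e$. A labeling gives each vertex of $\cL$ a label in $\Sigma$ and each vertex of $\cR$ a label in $\Omega$. It satisfies $e=(u,v)$ if $\pi_e$ maps the label of $u$ to the label of $v$.

\begin{theorem}[\cite{ALMSS,Raz,Feige}]\label{thm:lc}
For every $\gamma>0$ there are finite alphabets $\Sigma,\Omega$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges (YES) from instances where no labeling satisfies more than a $\gamma$ fraction of them (NO).
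\end{theorem}

\section{Modeling the Response to Attitude}

\begin{definition}[Response]
A \emph{response} is a non-decreasing function $\varphi:\{0,1,2,\dots\}\to[0,1]$ with $\varphi(0)=0$ and $\lim_j\varphi(j)=1$. The total response to a seed set $S$ is
\[
\sigma_\varphi(S)=\sum_{v\in V}\E_g\,\varphi(\Att_{g,v}(S)).
\]
The \emph{threshold response} for $\tau$ is $1$ when $j\ge\tau$ and $0$ otherwise.
\end{definition}

Throughout, $\varphi$ and a budget factor $\beta\ge1$ are fixed. We compare solutions that use $\beta k$ seeds with
\[
\OPT=\max_{|S|\le k}\sigma_\varphi(S).
\]
The main case is $\beta=1$. Note that $\OPT\le I$.

To a single node, a seed set looks like a family of sets of exposures, with one set for each seed that reaches it. A good seed set makes these sets arrive together. We will prove that, in the worst case, an efficient algorithm can only make them arrive independently at the right rates. The next definition measures the resulting loss.

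\begin{definition}[Exposure Pattern]
A \emph{pattern} $P$ is a random, possibly empty, family $\cT$ of non-empty subsets of a finite set $U$. Let $X=|\bigcup\cT|$, let $q_A=\Pr[A\in\cT]$, and let $\|q\|=\sum_Aq_A$. Choose each set $A$ independently with probability $1-e^{-\beta q_A}$, and let $Y$ be the size of the union of the chosen sets. Define
\begin{gather*}
a(P)=\E\varphi(X),\qquad b(P)=\E\varphi(Y),\\
w(P)=\min\{1,\|q\|\}.
\end{gather*}
\end{definition}

For example, take the threshold response for $\tau$. Let $\cT=\{\{1\},\dots,\{\tau\}\}$ with probability $c$, and let $\cT$ be empty otherwise. Then $a=c$, $b=(1-e^{-\beta c})^\tau$ and $w=\min\{1,\tau c\}$.

\begin{definition}[Response Curves]
Let $\Gamma(c)$ be the least $y$ such that $(c,y)$ lies in the closed convex hull of the points $(a(P),b(P))$, taken over all patterns. Define $\Lambda(c)$ in the same way from the origin and the points
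\[
\bigl(a(P)/w(P),\ b(P)/w(P)\bigr),\qquad w(P)>0 .
\]
\end{definition}

We will show that $\Gamma$ is the optimal guarantee on the scale of $n$, and that $\Lambda$ is the optimal guarantee on the scale of $\fI$.

\subsection{Properties of Exposure Patterns}

\begin{lemma}\label{lem:basic}
The functions $\Gamma$ and $\Lambda$ are defined on $[0,1]$. They are convex, continuous and non-decreasing, and their values at $c$ lie in $[0,(1-e^{-\beta})c]$.
\end{lemma}

\begin{proof}
By the union bound, $a\le w$ and $b\le\beta w$. So both hulls are compact subsets of $[0,1]\times[0,\beta]$. Both contain the origin. Both contain $(1,1-e^{-\beta})$, as the limit of patterns that consist of one fixed large set. The lower boundary of a compact convex set is convex and lower semicontinuous, and is therefore continuous on its interval. A non-negative convex function that vanishes at $0$ is non-decreasing and lies below its chord.
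\end{proof}

The sets of a pattern may overlap arbitrarily, and one set may contain many exposures. The next theorem shows that, for responses that accelerate until they saturate, the worst pattern consists of nested families of singletons.

\begin{theorem}\label{thm:nested}
Let $\varphi$ be convex on $\{0,\dots,\tau\}$ with $\varphi(\tau)=1$. For a pattern $P$, let $c_i=\Pr[X\ge i]$, and let $B_1,\dots,B_\tau$ be independent Bernoulli variables with means $1-e^{-\beta c_i}$. Then
\[
b(P)\ge\E\,\varphi(B_1+\dots+B_\tau).
\]
Equality holds for the nested pattern $\{\{i\}:1\le i\le\min(X,\tau)\}$.
\end{theorem}

\begin{proof}
Call the event $\min(X,\tau)=i$ \emph{layer $i$}, and let $t_i$ be $\beta$ times its probability. We run phases $i=1,\dots,\tau$ in increasing order. Phase $i$ lasts for time $t_i$. During it, each set $A$ arrives by an independent Poisson clock of rate $\Pr[A\in\cT\mid\text{layer }i]$. Let $Z_i$ be the union of the sets that have arrived by the end of phase $i$, with $Z_0=\emptyset$. The total intensity of $A$ is $\beta q_A$, so $|Z_\tau|$ has the law of $Y$.

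For a function $\psi$ on $\{0,\dots,i\}$, define
\[
(K^i_t\psi)(j)=\E\,\psi\bigl(j+\Bin(i-j,1-e^{-t})\bigr).
\]
This is the transition operator of the chain that moves from $j$ to $j+1$ at rate $i-j$. Write $\nabla\psi(j)=\psi(j+1)-\psi(j)$. The backward equation of the chain is
\begin{equation}\label{eq:back}
\tfrac{d}{dt}K^i_t\psi(j)=(i-j)\,\nabla K^i_t\psi(j)\qquad(j<i).
\end{equation}
Conditioning on one binomial trial at a time shows that, for $d=1,2$, the difference $\nabla^dK^i_t\psi(j)$ equals
\[
e^{-dt}\,\E\,\nabla^d\psi\bigl(j+\Bin(i-j-d,1-e^{-t})\bigr).
\]
So $K^i_t$ preserves non-decreasing convex functions. We claim that, for every such $\psi$,
\begin{multline}\label{eq:phase}
\E\bigl[\psi(\min(i,|Z_i|))\mid Z_{i-1}\bigr]\\
\ge(K^i_{t_i}\psi)(\min(i,|Z_{i-1}|)).
\end{multline}

Suppose that time $t$ remains in phase $i$ and that the current union $Z$ has size $j<i$. Put $d_A=\min\{i-j,|A\setminus Z|\}$. By convexity, the arrival of $A$ raises $(K^i_t\psi)(\min(i,|Z|))$ by at least $d_A\nabla K^i_t\psi(j)$. Every family in layer $i$ covers at least $i-j$ elements outside $Z$, so it satisfies $\sum_{A\in\cT}d_A\ge i-j$. Hence arrivals raise this quantity at an expected rate of at least $(i-j)\nabla K^i_t\psi(j)$. By~\eqref{eq:back}, that is the rate at which it falls as the remaining time shrinks. Once $|Z|\ge i$, the quantity stays at $\psi(i)$. It is therefore a submartingale, which proves~\eqref{eq:phase}.

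Let $\psi_\tau=\varphi$, and let $\psi_{i-1}$ be the restriction of $K^i_{t_i}\psi_i$ to $\{0,\dots,i-1\}$. All these functions are non-decreasing and convex. By~\eqref{eq:phase} and monotonicity,
\[
\E\,\psi_i(\min(i,|Z_i|))\ge\E\,\psi_{i-1}(\min(i-1,|Z_{i-1}|)).
\]
Thus $b(P)\ge\psi_0(0)$, a number that depends on $P$ only through $t_1,\dots,t_\tau$.

For the nested pattern we have $Z_{i-1}\subseteq[i-1]$, and in phase $i$ each element of $[i]$ arrives separately at rate $1$. So all the inequalities above are equalities. In that pattern $q_{\{i\}}=c_i$, which gives $\psi_0(0)=\E\varphi(B_1+\dots+B_\tau)$.
\end{proof}

For these responses, $\Gamma$ is therefore the lower convex envelope of the points
\[
\Bigl(\sum_{i\le\tau}(\varphi(i)-\varphi(i-1))c_i,\ \E\varphi(B_1+\dots+B_\tau)\Bigr)
\]
over $1\ge c_1\ge\dots\ge c_\tau\ge0$. This covers actionable attitude capped at $\tau\ge2$, for which $\varphi(j)=(\min(j,\tau)-1)^+/(\tau-1)$. For the threshold response, since $c_i\ge c_\tau$, the theorem gives
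\begin{equation}\label{eq:power}
\Pr[Y\ge\tau]\ge\bigl(1-e^{-\beta\Pr[X\ge\tau]}\bigr)^\tau
\end{equation}
for every pattern.

\subsection{Computing the Threshold Curves}

\begin{theorem}\label{thm:curves}
Let $\varphi$ be the threshold response for $\tau$, and let $f(c)=(1-e^{-\beta c})^\tau$. Then $\Gamma$ is the lower convex envelope of $f$ on $[0,1]$. If $\tau\ge2$, then $\Lambda$ is the lower convex envelope of the function that equals $0$ on $[0,1/2]$ and $f$ on $(1/2,1]$.
\end{theorem}

\begin{proof}
By~\eqref{eq:power}, every pattern has $b\ge f(a)$. The example above attains $(c,f(c))$ for each $c$. This proves the first statement.

Let $\tilde f$ be the envelope in the second statement. For $c\ge1/2$ the same example has $w=1$, so $\Lambda(c)\le f(c)$. Next, let $\cT$ consist of two disjoint sets of size $\tau-1$ with probability $h\le1/2$, and be empty otherwise. Then $a=h$, $w=2h$ and $b\le(\beta h)^2$. Letting $h\to0$ gives $\Lambda(1/2)=0$. So $\Lambda\le\tilde f$.

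For the converse, we show that every pattern with $w>0$ has $b/w\ge\tilde f(a/w)$. If $w=1$, this follows from $b\ge f(a)$. If $w<1$, let $z$ be the probability that $\cT$ contains a set of size at least $\tau$. Any other family with $X\ge\tau$ has at least two sets, so $w=\E|\cT|\ge2a-z$. The sets of size at least $\tau$ have total marginal at least $z$. Hence
\[
b\ge1-e^{-\beta z}\ge(1-e^{-\beta})z\ge f(1)(2a-w)^+ .
\]
Finally, $f(1)(2c-1)^+\ge\tilde f(c)$ by the convexity of $\tilde f$.
\end{proof}

\section{Response Maximization Problem}

\begin{problem}
\textsc{Response Maximization}: Given $G$ and $k$, find a set $S$ of at most $\beta k$ seeds for which $\sigma_\varphi(S)$ is as large as possible in comparison with $\OPT$.
\end{problem}

We first prove that $\Gamma$ and $\Lambda$ cannot be beaten. We then give one algorithm that attains both.

\subsection{Hardness}

The following lemma turns any finite list of patterns into a hard network.

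\begin{lemma}\label{lem:red}
Fix $\epsilon>0$ and a finite list of patterns with rational probabilities on a common set $U$. Let $\bar a,\bar b,\bar w$ be the averages of $a,b,w$ over the list. For some $\gamma>0$, there is a polynomial-time map from the instances of Theorem~\ref{thm:lc} to pairs $(G,k)$ with the following properties. The graph $G$ is acyclic with three layers, and all edge probabilities are $1$. Its last layer, the \emph{audience}, has $n_0$ nodes, each of in-degree $|U|$.
\begin{enumerate}
\item The nodes outside the audience and the edges that end outside it number at most $\epsilon n_0$ in total. Also $k\le\epsilon n_0$.
\item $\fI\le(\bar w+\epsilon)n_0$.
\item In the YES case, there are $k$ seeds under which the attitude of a uniform audience node has the law of $X$ in a uniform pattern of the list. In particular, $\OPT\ge\bar an_0$.
\item In the NO case, $\sigma_\varphi(S)\le(\bar b+\epsilon)n_0$ whenever $|S|\le\beta k$.
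\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Parameters.} Let $\eta=\epsilon/6$, and let $\cA$ be the family of non-empty subsets of $U$. For $\theta\in[0,1]^{\cA}$, choose each $A$ independently with probability $\theta_A$, and let $F(\theta)$ be the expected value of $\varphi$ at the size of the union. The function $F$ is multilinear and non-decreasing. By continuity, there are an integer $D\ge2$ and a $\zeta>0$ such that every pattern $P$ in the list satisfies
\begin{equation}\label{eq:D}
F\Bigl(\bigl(1-(1-q_A/D)^{D(\beta+\zeta)}\bigr)_{A}\Bigr)\le b(P)+\eta .
\end{equation}
Set
\begin{gather*}
H=D|\cA|,\qquad L=\lceil H\beta/\eta\rceil,\\
t=\lceil L^2/(\zeta^2\eta)\rceil,\qquad\gamma=\eta/(HL)^2 .
\end{gather*}

\emph{Queries and tests.} A random \emph{query at $v\in\cR$} is a triple $Q=(z,i,e)$ drawn as follows. The edge $e=(u,v)$ is uniform among the edges at $v$, and the position $i\in[t]$ is uniform. The tuple $z\in\cL^t$ has $z_i=u$, and its other entries are independent and uniform. For $\alpha\in\Sigma^t$, put $\pi_Q(\alpha)=\pi_e(\alpha_i)$. If $v$ is uniform, then $z$ is uniform by biregularity.

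A \emph{test} consists of a uniform $v\in\cR$ and an independent query $Q_{A,d}$ at $v$ for each of the $H$ \emph{slots} $(A,d)\in\cA\times[D]$. We write $z_{A,d}$ for the tuple of that query.

A \emph{cell} consists of a test, a uniform pattern $P$ from the list, and independent pairs $(\cT_\omega,d_\omega)$ for $\omega\in\Omega$. In each pair, $\cT_\omega$ is drawn from $P$, and $d_\omega$ is independent and uniform in $[D]$. This experiment can be represented by a polynomially long list of equally likely cells. We repeat the list until it has at least $|\cL|^t\max\{|\Sigma|^t,\beta/\eta\}$ cells.

\emph{The network.} The first layer has a \emph{label node} $(z,\alpha)$ for each $z\in\cL^t$ and $\alpha\in\Sigma^t$. The budget is $k=|\cL|^t$. Each cell has its own \emph{relay nodes}, one for each element of $U$. It also has $C$ audience nodes of its own, each with an edge from every relay of the cell.

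For each cell, each slot $(A,d)$ and each $\alpha\in\Sigma^t$, let $\omega=\pi_{Q_{A,d}}(\alpha)$. If $A\in\cT_\omega$ and $d=d_\omega$, add edges from $(z_{A,d},\alpha)$ to the relays of the cell that belong to $A$. Parallel edges are merged. Any constant $C\ge(1+|U|+|U|H|\Sigma|^t)/\eta$ gives property~1 with $\eta$ in place of $\epsilon$.

\emph{Property 2.} Let $x\ge0$ have sum $k$, and consider a random cell with pattern $P$. Each $z_{A,d}$ is uniform, so the expected mass of its label nodes is at most $1$. Given the test, each of these nodes is connected through the slot $(A,d)$ with probability $q_A/D$. The expected mass of the label nodes connected to the cell is therefore at most $\|q\|$. After truncation at $1$, it is at most $w(P)$.

The mass placed inside cells contributes at most $Ck\le\eta n_0$ over all audience nodes. The other nodes contribute at most $\eta n_0$. So $\fI\le(\bar w+2\eta)n_0$.

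\emph{Property 3.} Take a labeling that satisfies all edges. For each $z$, seed the node $(z,\alpha)$ where $\alpha$ lists the labels of the entries of $z$. In a cell whose test is at $v$, the seed of every slot projects to the label $\omega$ of $v$. So the influenced relays are exactly those in $\bigcup\cT_\omega$.

\emph{Property 4.} Let $|S|\le\beta k$. At most an $\eta$ fraction of the cells contain a seed, and at most $\eta n_0$ nodes lie outside the audience. It thus suffices to prove that the label nodes in $S$ give an average audience response of at most $\bar b+4\eta$.

Let $S(z)=\{\alpha:(z,\alpha)\in S\}$. Let $S'(z)=S(z)$ if $|S(z)|\le L$, and let $S'(z)=\emptyset$ otherwise. Put $\ell(z)=|S'(z)|$. For uniform $z$ we have $\E\ell\le\E|S(z)|\le\beta$.

\emph{Step 1: the budget is spread evenly.} Put
\[
\ell_i(u)=\E[\ell(z)\mid z_i=u]-\E\ell .
\]
The functions $z\mapsto\ell_i(z_i)$ are the projections of $\ell-\E\ell$ onto mutually orthogonal subspaces. Hence $\sum_i\E_u\ell_i(u)^2\le L^2$. Let $\mu(v)$ be the mean of $\ell(z)$ over a query at $v$. Then $\mu(v)-\E\ell=\E[\ell_i(u)\mid v]$, where $i$ and $u$ are those of the query. By Jensen's inequality, $\E_v(\mu(v)-\E\ell)^2\le L^2/t$. Chebyshev's inequality now gives
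\begin{equation}\label{eq:even}
\Pr_v[\mu(v)>\beta+\zeta]\le\eta .
\end{equation}

\emph{Step 2: the slots rarely agree.} Let $Q,Q'$ be independent queries at a uniform $v$, with tuples $z,z'$. Let $\xi$ be the probability that $\pi_Q(S'(z))$ meets $\pi_{Q'}(S'(z'))$.

We build a random labeling. To label $v\in\cR$, draw a query $Q'$ at $v$ and a uniform $\alpha'\in S'(z')$, and use $\pi_{Q'}(\alpha')$. To label $u\in\cL$, draw a uniform $i$, a uniform $z$ with $z_i=u$ and a uniform $\alpha\in S'(z)$, and use $\alpha_i$. If the list in question is empty, use any label. For a uniform edge $e=(u,v)$, the triples $(z,i,e)$ and $Q'$ are independent queries at a uniform $v$. So the edge is satisfied with probability at least $\xi/L^2$, and hence $\xi\le L^2\gamma$.

Call a test \emph{clean} if $|S(z_{A,d})|\le L$ for all slots and the $H$ sets $\pi_{Q_{A,d}}(S(z_{A,d}))$ are pairwise disjoint. By Markov's inequality and the union bound, a test fails to be clean with probability at most $H\beta/L+H^2L^2\gamma\le2\eta$.

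\emph{Step 3: the sets arrive independently.} Fix a pattern $P$ and a clean test. Say that $A$ \emph{fires} if, for some $d$ and some $\omega\in\pi_{Q_{A,d}}(S(z_{A,d}))$, we have $A\in\cT_\omega$ and $d_\omega=d$. The influenced relays are the union of the sets that fire. Different slots use different values of $\omega$, so the sets fire independently. The set $A$ fires with probability at most
\[
\theta_A=1-(1-q_A/D)^{\sum_d\ell(z_{A,d})}.
\]
So the expected response of an audience node is at most $F(\theta)$.

Define $\theta$ by the same formula for all tests, clean or not. Given $v$ and $P$, the coordinates of $\theta$ are independent. Since $F$ is multilinear, $\E[F(\theta)\mid v,P]=F(\E[\theta\mid v,P])$. By Jensen's inequality,
\[
\E[\theta_A\mid v,P]\le1-(1-q_A/D)^{D\mu(v)} .
\]
Together with~\eqref{eq:D} and~\eqref{eq:even}, this gives $\E F(\theta)\le\bar b+2\eta$. The tests that are not clean add at most $2\eta$.
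\end{proof}

\begin{theorem}\label{thm:hard}
Fix a response $\varphi$, numbers $\beta\ge1$ and $c\in(0,1]$, and a sufficiently small $\epsilon>0$. The following tasks are NP-hard, even on three-layer acyclic networks with all probabilities $1$.
\begin{enumerate}
\item Distinguish $\OPT\ge(c-\epsilon)n$ from the case where all sets of at most $\beta k$ seeds have $\sigma_\varphi(S)\le(\Gamma(c)+\epsilon)n$.
\item Given also a number $N\ge\fI$, distinguish $\OPT\ge(c-\epsilon)N$ from the case where all sets of at most $\beta k$ seeds have $\sigma_\varphi(S)\le(\Lambda(c)+\epsilon)N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\eta=\epsilon/3$. The quantities $a,b,w$ are continuous in the probabilities of a pattern. So there is a list of rational patterns, with repetitions, such that $\bar a\ge c-\eta$ and $\bar b\le\Gamma(c)+\eta$. Apply Lemma~\ref{lem:red} with error $\eta$. Since $n_0\le n\le(1+\eta)n_0$, the first statement follows.

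For the second, approximate $(c,\Lambda(c))$ by a finite sum $\sum_j\lambda_j(a_j/w_j,b_j/w_j)$ with $\lambda_j>0$ and $\sum_j\lambda_j\le1$. Put $Z=\sum_j\lambda_j/w_j$, and give the $j$th pattern frequency $\lambda_j/(w_jZ)$. After a small perturbation, we have a rational $Z$ and a list of rational patterns with
\[
Z\bar a\ge c-\eta,\quad Z\bar b\le\Lambda(c)+\eta,\quad Z\bar w\le1+\eta .
\]
Apply Lemma~\ref{lem:red} with error $\eta/Z$, and take $N=(1+2\eta)n_0/Z$.
\end{proof}

On these networks the attitudes can be computed exactly. So a randomized algorithm that beats either bound in expectation could be repeated and checked, which would give $\mathrm{NP}\subseteq\mathrm{BPP}$.

\subsection{An Optimal Algorithm}

Greedy selection has little to work with here, because a seed may be useless until other seeds are chosen. We instead maintain a fractional seed set. In each round we sample a node, compute the best pattern that the fractional set could support at that node, and move mass toward the seeds that would improve it.

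Fix a rational $\eta\in(0,1/2)$. Choose $j_0$ with $\varphi(j_0)\ge1-\eta/2$, and let $M=\lceil j_0^2/\eta\rceil$. Choose rational numbers $\psi(j)\in[(1-\eta)\varphi(j),\varphi(j)]$ for $0\le j\le M$.

\smallskip\noindent\textbf{Generate a Colored Sample.} Draw $g\sim G$ and a uniform node $v$. Color the exposures of $v$ independently and uniformly with colors from $[M]$. The \emph{type} $A(s)\subseteq[M]$ of a node $s$ is the set of colors of the exposures that $s$ causes.

\smallskip
The type of $s$ is non-empty exactly when $s\in R_{g,v}$. The \emph{cost} of the sample is $\sum_{u\in R_{g,v}}(1+\mathrm{indeg}_G(u))$. We reveal only the edges that enter $R_{g,v}$, and find the types by one reverse search per color. This takes time proportional to $M$ times the cost. The expected cost is
\begin{equation}\label{eq:cost}
\sum_u(1+\mathrm{indeg}_G(u))\frac{\sigma(\{u\})}{n}\le\frac{(n+m)I}{n}.
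\end{equation}

Write $A(S)=\bigcup_{s\in S}A(s)$. We always have $|A(S)|\le\Att_{g,v}(S)$. Any fixed set of at most $j_0$ exposures receives distinct colors with probability at least $1-\eta/2$. Also, $\varphi(\min(j,j_0))\ge(1-\eta/2)\varphi(j)$ for all $j$. Hence every fixed $S$ satisfies
\begin{equation}\label{eq:color}
n\,\E\,\psi(|A(S)|)\ge(1-\eta)^2\sigma_\varphi(S).
\end{equation}

Given a sample and a fractional seed set $x$, let $y_A$ be the mass of the nodes of type $A\ne\emptyset$. Let $\Phi$ be the maximum of $\E\psi(X)$ over the patterns on $[M]$ with $q_A\le y_A$ for all $A$. This is a linear program of constant size. Its dual minimizes $\kappa+\sum_A\lambda_Ay_A$ subject to $\lambda\ge0$ and
\begin{equation}\label{eq:dual}
\kappa+\sum_{A\in\cT}\lambda_A\ge\psi\bigl(\bigl|\textstyle\bigcup\cT\bigr|\bigr)\quad\text{for all families }\cT .
\end{equation}
The empty family forces $\kappa\ge0$. Since $\psi\le1$, we may restrict all dual variables to $[0,1]$. The resulting polytope does not depend on the input, and we always choose one of its vertices as the optimal solution.

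\begin{algorithm}[t]
\small
\DontPrintSemicolon
\KwData{Graph $G=(V,E)$, budget $k$}
\KwResult{Seed set $S$}
\Begin{
Draw samples until their total cost reaches $k(n+m)\eta^{-3}\ln n$. Let $T$ be their number, and discard them\;
Pick $t^*$ uniformly from $[T]$. Set $W(s)=1$ for all $s$\;
\For{$t=1,\dots,T$}{
Let $x_t(s)=kW(s)/\sum_uW(u)$, kept implicitly\;
Generate a fresh colored sample\;
Find an optimal dual solution $(\kappa,\lambda)$ for $x_t$\;
Multiply $W(s)$ by $1+\eta\lambda_{A(s)}$ for each $s$ with $A(s)\ne\emptyset$\;
}
\KwRet{the set of $\lfloor\beta k\rfloor$ independent draws from $x_{t^*}/k$}
}
\caption{Response Maximization}
\label{alg:main}
\end{algorithm}

\begin{lemma}\label{lem:alg}
There is a constant $k_0=k_0(\varphi,\beta,\eta)$ such that the following holds for $k\ge k_0$. Algorithm~\ref{alg:main} uses $O(k(n+m)\log n)$ arithmetic operations in expectation. If $P$ is an optimal pattern for the linear program of round $t^*$, with marginals $q$, then
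\begin{gather}
n\,\E a(P)\ge\OPT-5\eta I,\label{eq:A}\\
\E\sigma_\varphi(S)\ge(1-\eta)\,n\,\E b(P),\label{eq:B}\\
n\,\E w(P)\le\fI,\qquad n\,\E\bigl[1-e^{-\|q\|}\bigr]\le I.\label{eq:C}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Running time.} The first stage has total cost at most $k(n+m)\eta^{-3}\ln n+n+m$. By Wald's identity, the $T$ fresh samples have the same expected total cost as the first stage. If we maintain the total weight, a round touches only the nodes of its sample. The vector $x_t$ is written out only for $t=t^*$. All numbers have polynomially many bits.

\emph{Proof of~\eqref{eq:A}.} Let $\Phi_t$ and $\kappa_t$ be the values in round $t$. Let $\lambda_t(s)=\lambda_{A(s)}$ in that round, with $\lambda_t(s)=0$ if $A(s)$ is empty. In round $t$ the total weight grows by the factor $1+\eta\langle x_t,\lambda_t\rangle/k$. Each single weight is at most the total, and $\ln(1+\eta y)\ge\eta(1-\eta)y$ on $[0,1]$. So for every $s$,
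\[
\frac1k\sum_t\langle x_t,\lambda_t\rangle\ge(1-\eta)\sum_t\lambda_t(s)-\frac{\ln n}{\eta}.
\]
Sum this over an optimal set $S^*$ of exactly $k$ seeds, and add $\sum_t\kappa_t\ge0$ to both sides. By duality, $\Phi_t=\kappa_t+\langle x_t,\lambda_t\rangle$. Apply~\eqref{eq:dual} to the family of non-empty types of $S^*$. We obtain
\[
\sum_t\Phi_t\ge(1-\eta)\sum_t\psi(|A_t(S^*)|)-\frac{k\ln n}{\eta},
\]
where $A_t$ denotes the types in round $t$. Since $a(P)\ge\Phi_{t^*}$, inequality~\eqref{eq:color} gives
\[
n\,\E[a(P)\mid T]\ge(1-\eta)^3\OPT-\frac{nk\ln n}{\eta T}.
\]
If $T>T_0=nk\ln n/(\eta^2I)$, the right side is at least $\OPT-4\eta I$. By~\eqref{eq:cost} and Markov's inequality, $\Pr[T\le T_0]\le\eta$. Since $a(P)\ge0$ and $\OPT\le I$, this proves~\eqref{eq:A}.

\emph{Proof of~\eqref{eq:B}.} The sample of round $t^*$ is independent of $x_{t^*}$ and $S$. Hence $\E\sigma_\varphi(S)\ge n\,\E\varphi(|A_{t^*}(S)|)$. Fix this sample and $x_{t^*}$. Let $u_j$ be the expectation of $\varphi(|A_{t^*}(S_j)|)$, where $S_j$ consists of $j$ independent draws from $x_{t^*}/k$. Let $K=\lfloor\beta k\rfloor$, which we may assume is at least $M$.

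Let $J$ be Poisson with mean $\beta k$. Among $J$ draws, the types $A$ appear independently, with probabilities $1-e^{-\beta y_A}\ge1-e^{-\beta q_A}$. So $\E u_J\ge b(P)$.

For $j\le K$ we have $u_j\le u_K$. For $j>K$, some $M$ of the $j$ draws already produce all the colors that appear. A uniform $K$-subset of the draws contains those $M$ with probability $\binom KM/\binom jM$. Thus $u_j\le u_K\binom jM/\binom KM$, and
\[
b(P)\le u_K\;\E\max\Bigl\{1,\tbinom JM\big/\tbinom KM\Bigr\}.
\]
As $k\to\infty$, the non-negative ratio $\binom JM/\binom KM$ tends to $1$ in probability. Its mean $(\beta k)^M/(M!\binom KM)$ also tends to $1$. So it tends to $1$ in $L^1$, and $u_K\ge(1-\eta)b(P)$ for all $k\ge k_0$.

\emph{Proof of~\eqref{eq:C}.} We have $\|q\|\le\sum_Ay_A=x_{t^*}(R_{g,v})$, and $(g,v)$ is independent of $x_{t^*}$. Apply the definition of $\fI$ and inequality~\eqref{eq:reach}.
\end{proof}

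\begin{theorem}\label{thm:alg}
For every response $\varphi$, every $\beta\ge1$ and every $\epsilon>0$, a randomized polynomial-time algorithm returns a set $S$ of at most $\beta k$ seeds such that, for every $N\ge\fI$,
\[
\E\sigma_\varphi(S)\ge\max\Bigl\{n\,\Gamma\bigl(\tfrac{\OPT}{n}\bigr),\,N\Lambda\bigl(\tfrac{\OPT}{N}\bigr)\Bigr\}-\epsilon I .
\]
For $k\ge k_0(\varphi,\beta,\epsilon)$, it uses $O(k(n+m)\log n)$ arithmetic operations in expectation.
\end{theorem}

\begin{proof}
If $k<k_0$, estimate $\sigma_\varphi$ for all sets of size $k$ by simulation, and return the best. By Hoeffding's inequality, polynomially many simulations give expected value at least $\OPT-\epsilon$. This suffices by Lemma~\ref{lem:basic}, since $I\ge1$.

Otherwise run Algorithm~\ref{alg:main}. By convexity, $\E b(P)\ge\Gamma(\E a(P))$. The point $\frac nN(\E a(P),\E b(P))$ is a combination of the points $(a/w,b/w)$ with total weight $n\,\E w(P)/N$, which is at most $1$ by~\eqref{eq:C}. Patterns with $w=0$ contribute nothing to it. Placing the remaining weight on the origin gives $n\,\E b(P)\ge N\Lambda(n\,\E a(P)/N)$.

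Let $(\Theta,N')$ be either $(\Gamma,n)$ or $(\Lambda,N)$. By~\eqref{eq:A} and~\eqref{eq:B},
\[
\E\sigma_\varphi(S)\ge(1-\eta)N'\,\Theta\bigl((\OPT-5\eta I)^+/N'\bigr).
\]
The factor $1-\eta$ costs at most $\eta I$. If $I\le N'/2$, the shift of the argument costs at most $10\eta I$, because $\Theta$ has slope at most $2$ on $[0,1/2]$. If $I>N'/2$, it costs at most $2I$ times the modulus of continuity of $\Theta$ at $5\eta$. For small enough $\eta$, the total cost is at most $\epsilon I$.
\end{proof}

\section{Attitude to High Attitude}

We now return to the threshold formulation of~\cite{Fu}. Call a node \emph{convinced} if its attitude is at least $\tau$.

\begin{problem}
\textsc{High Attitude Maximization}: Given $G$ and $k$, choose seeds that maximize the expected number of convinced nodes.
\end{problem}

\begin{theorem}\label{thm:threshold}
Fix $\tau\ge1$, $\beta\ge1$ and $c\in(0,1]$. Let $\Gamma$ be the lower convex envelope of $y\mapsto(1-e^{-\beta y})^\tau$ on $[0,1]$. Suppose that $k$ seeds can convince $cn$ nodes in expectation. For every $\epsilon>0$, one can find in randomized polynomial time at most $\beta k$ seeds that convince $(\Gamma(c)-\epsilon)n$ nodes in expectation. Guaranteeing $(\Gamma(c)+\epsilon)n$ is NP-hard if $c<1$. If $c=1$, it is NP-hard under the promise $\OPT\ge(1-\delta)n$, for every $\delta>0$.
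\end{theorem}

\begin{proof}
Combine Theorems~\ref{thm:curves}, \ref{thm:hard} and~\ref{thm:alg}. For $c<1$, apply Theorem~\ref{thm:hard} at a point slightly above $c$, and use the continuity of $\Gamma$.
\end{proof}

Consider $\beta=1$ and $\tau\ge2$. The second derivative of $f(c)=(1-e^{-c})^\tau$ has the sign of $\tau e^{-c}-1$. For $\tau\ge3$ it is therefore convex on $[0,1]$, and
\[
\Gamma(c)=(1-e^{-c})^\tau .
\]
For $\tau=2$, the curve follows $f$ up to $c\approx0.56$, and then follows the tangent line to $(1,f(1))$. So when almost everyone can be convinced, the best efficient guarantee is about $40.0\%$ of the network for two exposures and $25.3\%$ for three.

For these two thresholds, the second curve is also simple:
\[
N\Lambda(\OPT/N)=(1-1/e)^\tau\,(2\,\OPT-N)^+ .
\]
By Theorem~\ref{thm:curves}, it is enough to check that $f(c)\ge f(1)(2c-1)$. For $\tau=3$, this follows from convexity and $f'(1)=3f(1)/(e-1)<2f(1)$. For $\tau=2$, the quotient $f(c)/f(1)$ is at least its value for $\tau=3$.

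We next determine how quickly additional seeds close the gap to the optimum.

\begin{theorem}\label{thm:budget}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The infimum of the $\delta$ for which a randomized polynomial-time algorithm with $\beta k$ seeds always convinces $\OPT-\delta n$ nodes in expectation is
\[
\delta_\tau(\beta)=\max_{0\le c\le1}\bigl(c-(1-e^{-\beta c})^\tau\bigr).
\]
We have $\delta_1(\beta)=e^{-\beta}$. For fixed $\tau\ge2$, as $\beta\to\infty$,
\[
\delta_\tau(\beta)\sim(1-1/\tau)\,(\tau\beta^\tau)^{-1/(\tau-1)} .
\]
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:hard} and~\ref{thm:alg}, the infimum is $\max_c(c-\Gamma(c))$. A line lies below a function exactly when it lies below its convex envelope, which gives the first formula. For $\tau=1$, the expression being maximized is convex, and its maximum is at $c=1$.

Let $\tau\ge2$, and put
\[
h(\beta)=\max_{c\ge0}\bigl(c-(\beta c)^\tau\bigr)=(1-1/\tau)(\tau\beta^\tau)^{-1/(\tau-1)} .
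\]
The maximizer lies in $[0,1]$ and $1-e^{-y}\le y$, so $\delta_\tau(\beta)\ge h(\beta)$.

For the upper bound, fix $\eta\in(0,1)$. If $\beta c\le\eta$, then $1-e^{-\beta c}\ge(1-\eta)\beta c$, so the expression is at most $h((1-\eta)\beta)$. If $\beta c>\eta$, it can be positive only when $c>(1-e^{-\eta})^\tau$. It is then at most $\tau e^{-\beta c}$, which is exponentially small in $\beta$. Let $\beta\to\infty$ and then $\eta\to0$.
\end{proof}

For instance, $\delta_2(\beta)\sim1/(4\beta^2)$. Requiring a second exposure thus changes exponential convergence in the budget into quadratic convergence.

\section{High Attitude Relative to Influence}

The curve $\Lambda$ uses the fractional influence $\fI$. We now show that the point at which it becomes positive is also the exact boundary of constant-factor approximability in terms of the true influence $I$.

\begin{theorem}\label{thm:phase}
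Let $\varphi$ be a response with $\varphi(1)=0$. Define
\[
s=\max\{j:\varphi(j)=0\},\qquad\rho^*=\max_{j\ge1}\frac{\varphi(js)}{j}.
\]
Fix $\rho\in(0,1]$, and consider the instances with $\OPT\ge\rho I$.
\begin{enumerate}
\item If $\rho>\rho^*$, a randomized polynomial-time algorithm achieves a constant approximation ratio with $k$ seeds.
\item If $\rho\le\rho^*$, achieving any constant ratio is NP-hard, even with $\beta k$ seeds for any constant $\beta$.
\end{enumerate}
For every threshold $\tau\ge2$, we have $\rho^*=1/2$.
\end{theorem}

\begin{proof}
Since $\varphi(s)=0$, we have $0<\rho^*\le1/2$. For a threshold, $s=\tau-1$ and $\varphi(2s)=1$, so $\rho^*=1/2$.

\emph{Case 1: $\rho>\rho^*$.} Take $\beta=1$ and fix $\rho'\in(\rho^*,\rho)$. We claim that there is a constant $C>0$ such that every pattern satisfies
\begin{equation}\label{eq:local}
b\ge C\bigl(a-\rho'(1-e^{-\|q\|})\bigr).
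\end{equation}
Choose $\theta>0$ such that $\rho^*y\le\rho'(1-e^{-y})$ for $0\le y\le\theta$. Let $z$ be the probability that $\cT$ contains a set of size more than $s$. If $\cT$ contains no such set, then $\varphi(X)\le\varphi(s|\cT|)\le\rho^*|\cT|$. Hence $a\le z+\rho^*\|q\|$.

If $\|q\|\le\theta$, the bracket in~\eqref{eq:local} is therefore at most $z$. The sets of size more than $s$ have total marginal at least $z$, so
\[
b\ge\varphi(s+1)(1-e^{-z})\ge\varphi(s+1)(1-1/e)z .
\]
If $\|q\|>\theta$ and the bracket is positive, then $\Pr[X\ge s+1]\ge a\ge h_0$, where $h_0=\rho'(1-e^{-\theta})$. By~\eqref{eq:power},
\[
b\ge\varphi(s+1)(1-e^{-h_0})^{s+1},
\]
while the bracket is at most $1$. This proves~\eqref{eq:local}.

For $k\ge k_0$, take expectations in~\eqref{eq:local} and apply Lemma~\ref{lem:alg}:
\begin{align*}
\E\sigma_\varphi(S)&\ge(1-\eta)C\bigl(\OPT-(5\eta+\rho')I\bigr)\\
&\ge(1-\eta)C\Bigl(1-\frac{5\eta+\rho'}{\rho}\Bigr)\OPT .
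\end{align*}
This is a constant ratio for small $\eta$. For $k<k_0$, use exhaustive search as in Theorem~\ref{thm:alg}, noting that $\OPT\ge\rho$.

\emph{Case 2: $\rho\le\rho^*$.} Let $j$ attain the maximum that defines $\rho^*$. Let $\cT$ consist of $j$ disjoint sets of size $s$ with probability $h\le1/j$, and be empty otherwise. Then $a=h\varphi(js)$ and $w=jh$. A positive response needs at least two of the sets, so $b\le(\beta jh)^2$. Letting $h\to0$ gives $\Lambda(\rho^*)=0$, and hence $\Lambda(\rho)=0$.

Apply the second part of Theorem~\ref{thm:hard} with $c$ slightly above $\rho$ and $\epsilon\le c-\rho$. The YES instances have $\OPT\ge\rho N\ge\rho I$, so they satisfy the promise. In the NO instances, no set of $\beta k$ seeds has value above $(\Lambda(c)+\epsilon)N$. By continuity, $(\Lambda(c)+\epsilon)/\rho$ can be made smaller than any given constant.
\end{proof}

The value $1/2$ has a simple explanation. In the hardest instances, each convinced node needs two seeds that are difficult to coordinate. Without coordination, those two exposures go to two different nodes. So such an instance always allows about twice as many nodes to be influenced as can be convinced.

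Finally, we consider the other formulation proposed in~\cite{Fu}, the average attitude of the influenced nodes.

\begin{theorem}\label{thm:ratio}
For all $C>2$ and $\delta\in(0,1)$, it is NP-hard to distinguish whether $\max_{1\le|S|\le k}\sigma_{\Att}(S)/\sigma(S)$ is at least $C$ or at most $1+\delta$.
\end{theorem}

\begin{proof}
Let $j=\lceil3C\rceil$, let $h\le1/3$ be a small positive rational, and let $\epsilon=h^2$. Apply Lemma~\ref{lem:red} with $\beta=1$, the threshold response for $\tau=2$, and one pattern. This pattern equals $\{\{1\},\dots,\{j\}\}$ with probability $h$ and is empty otherwise, so $b\le j^2h^2$. Add a hub with an edge from every node outside the audience, and add edges from the hub to $\lceil hn_0\rceil$ new leaves. All new edges have probability $1$.

In the YES case, $hn_0$ audience nodes have attitude $j$ and the rest have attitude $0$. At most $2hn_0+\epsilon n_0+2\le3hn_0$ nodes are influenced, since $\epsilon n_0\ge1$. So the ratio is at least $j/3\ge C$.

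In the NO case, a seed set that contains only sinks has ratio $1$. Any other seed set reaches the hub, so $\sigma(S)\ge hn_0$. We bound $\sigma_{\Att}(S)-\sigma(S)$, which is the sum over all nodes of $(\text{attitude}-1)^+$. At most $(j^2+1)h^2n_0$ audience nodes contribute to this sum, and each contributes at most $j$. The first two layers together contribute at most $\epsilon n_0$. So does the hub, and so do the leaves, as only seeded leaves contribute. The ratio is therefore at most $1+(j^3+j+3)h$, which is below $1+\delta$ for small $h$.
\end{proof}

\section{Conclusion}

We have determined the best efficient guarantee for maximizing any bounded, non-decreasing function of attitude, both relative to the size of the network and relative to its fractional influence. For thresholds these guarantees are explicit, and constant-factor approximation becomes possible exactly when the optimum is a fixed fraction above one half of the maximum influence.

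The results are theoretical. The constant in our running time grows very quickly with the accuracy, and we have not evaluated the algorithm experimentally. Three questions remain open: a practical implementation for small thresholds, a closed form of the curves for responses such as the logistic function, and the exact optimal ratio above the transition in terms of $I$ rather than $\fI$.

\begin{thebibliography}{99}

\bibitem{ADSY}
S.~Agrawal, Y.~Ding, A.~Saberi, and Y.~Ye. Correlation robust stochastic optimization. In \emph{SODA}, 2010.

\bibitem{AYZ}
N.~Alon, R.~Yuster, and U.~Zwick. Color-coding. \emph{J. ACM}, 42(4), 1995.

\bibitem{AHK}
S.~Arora, E.~Hazan, and S.~Kale. The multiplicative weights update method: a meta-algorithm and applications. \emph{Theory of Computing}, 8, 2012.

\bibitem{ALMSS}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM}, 45(3), 1998.

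\bibitem{BFF}
S.~Barman, O.~Fawzi, and P.~Ferm\'e. Tight approximation guarantees for concave coverage problems. arXiv:2010.00970, 2020.

\bibitem{BFGG}
S.~Barman, O.~Fawzi, S.~Ghoshal, and E.~G\"urp{\i}nar. Tight approximation bounds for maximum multi-coverage. arXiv:1905.00640, 2019.

\bibitem{Becker}
R.~Becker, F.~Cor\`o, G.~D'Angelo, and H.~Gilbert. Balancing spreads of influence in a social network. arXiv:1906.00074, 2019.

\bibitem{Borgs}
C.~Borgs, M.~Brautbar, J.~Chayes, and B.~Lucier. Maximizing social influence in nearly optimal time. In \emph{SODA}, 2014.

\bibitem{CCPV}
G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak. Maximizing a submodular set function subject to a matroid constraint. In \emph{IPCO}, 2007.

\bibitem{Dudycz}
S.~Dudycz, P.~Manurangsi, J.~Marcinkowski, and K.~Sornat. Tight approximation for proportional approval voting. In \emph{IJCAI}, 2020.

\bibitem{Feige}
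U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 45(4), 1998.

\bibitem{FK}
U.~Feige and J.~Kilian. Two-prover protocols: low error at affordable rates. \emph{SIAM J. Comput.}, 30(1), 2000.

\bibitem{Fu}
X.~Fu, M.~Padmanabhan, R.~G. Kumar, S.~Basu, S.~Dorius, and A.~Pavan. Measuring the impact of influence on individuals: Roadmap to quantifying attitude. arXiv:2010.13304, 2020.

\bibitem{GL}
S.~Ghoshal and E.~Lee. A characterization of approximability for biased CSPs. arXiv:2201.04617, 2022.

\bibitem{KKT}
D.~Kempe, J.~Kleinberg, and \'E.~Tardos. Maximizing the spread of influence through a social network. In \emph{KDD}, 2003.

\bibitem{Krugman}
H.~E. Krugman. Why three exposures may be enough. \emph{Journal of Advertising Research}, 12(6), 1972.

\bibitem{Mosh}
D.~Moshkovitz. Parallel repetition from fortification. In \emph{FOCS}, 2014.

\bibitem{Rag}
P.~Raghavendra. Optimal algorithms and inapproximability results for every CSP? In \emph{STOC}, 2008.

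\bibitem{Raz}
R.~Raz. A parallel repetition theorem. \emph{SIAM J. Comput.}, 27(3), 1998.

\bibitem{ST}
G.~Schoenebeck and B.~Tao. Beyond worst-case (in)approximability of nonsubmodular influence maximization. arXiv:1710.02827, 2017.

\bibitem{Shan}
X.~Shan, W.~Chen, Q.~Li, X.~Sun, and J.~Zhang. Cumulative activation in social networks. arXiv:1605.04635, 2016.

\bibitem{Shi}
Y.~Shi, Y.~Ran, Z.~Zhang, J.~Willson, G.~Tong, and D.-Z. Du. Approximation algorithm for the partial set multi-cover problem. arXiv:1811.08185, 2018.

\bibitem{Tu}
S.~Tu, C.~Aslay, and A.~Gionis. Co-exposure maximization in online social networks. In \emph{NeurIPS}, 2020.

\bibitem{Zajonc}
R.~Zajonc. Attitudinal effects of mere exposure. \emph{Journal of Personality and Social Psychology}, 9(2), 1968.

\end{thebibliography}

\end{document}
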